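# Approximation Schemes and Hardness for Polychromatic TSP in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Polychromatic Traveling Salesman Problem (PCTSP), $n$ points are split into $k$ equal color classes, and a shortest tour must cycle through the classes in a consistent order. Schibler, Suri and Xue asked whether the Euclidean problem has a PTAS for constant $k$. We show that it does in the plane, with running time $n^{O(k/\varepsilon)}$.

Our main result is that, unlike for the classical TSP, bounded doubling dimension does not suffice. Under the Exponential Time Hypothesis, for every fixed $k\ge3$ and every sufficiently large constant doubling dimension $D$, achieving some fixed ratio $1+\varepsilon_0$ requires time $\exp((\log n)^{\Omega(D)})$. We match this with a randomized approximation scheme that runs in time $\exp((\log n)^{O(D)})$. Finally, for unbounded $k$, we show that the problem in the plane has no PTAS unless P = NP, even when the order of the colors is prescribed.

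## 1 Introduction

The Traveling Salesman Problem (TSP) is the standard example of a problem that low dimension makes easy to approximate. Arora [3] and Mitchell [15] found a PTAS in the plane, and Arora's scheme works in every fixed dimension. Talwar [17] carried the method to metrics of bounded doubling dimension, at the price of quasi-polynomial time. Bartal, Gottlieb and Krauthgamer [5] then obtained a PTAS for these metrics too.

This paper asks how much of that picture survives when the points have colors. In *polychromatic TSP* (PCTSP), introduced by Schibler, Suri and Xue [16], the points form $k$ classes of equal size, and the tour must run through the classes again and again in one cyclic order of its choice. The case $k=2$ is Bipartite TSP, a model of pick-and-place robots, for which ratios $2.5$ and $2$ appear in [2] and [9]. Schibler et al. gave a ratio slightly below $3$ for metric PCTSP and proved APX-hardness in $\mathbb R^2$. Their reduction stores a truth assignment in the order of an unbounded number of colors. They left open whether Euclidean PCTSP has a PTAS for constant $k$.

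The difficulty is that PCTSP contains a transportation problem. A tour may have to cross a short segment many times, so Arora's patching lemma is unavailable. Capacitated clustering has a similar difficulty. There, Cohen-Addad [10] obtained a PTAS for $k$-median in the plane and a quasi-polynomial scheme in doubling metrics by counting the traffic through portals. That work is the closest precedent for our algorithms. For PCTSP we also prove, under the Exponential Time Hypothesis (ETH), that the gap between the two settings cannot be closed.

### 1.1 Main results

We first answer the question of [16] in the plane.

**Theorem 1.** *For $0<\varepsilon\le1$, Euclidean PCTSP in $\mathbb R^2$ has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $n^{O(k/\varepsilon)}$.*

In doubling metrics the same dynamic program takes quasi-polynomial time.

**Theorem 2.** *For fixed $k$, $D\ge1$ and $\varepsilon>0$, PCTSP in metrics of doubling dimension $D$ has a randomized $(1+\varepsilon)$-approximation algorithm with running time $\exp((\log n)^{O(D)})$.*

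Our main theorem shows that this running time is optimal, up to the constant multiplying $D$, already for three colors.

**Theorem 3.** *Assume ETH. There are absolute constants $\varepsilon_0,c_0,D_0>0$ such that, for all fixed $k\ge3$ and $D\ge D_0$, PCTSP with $k$ colors in metrics of doubling dimension at most $D$ has no $(1+\varepsilon_0)$-approximation algorithm with running time $\exp((\log n)^{c_0D})$. In particular, it has no PTAS. Under randomized ETH, the same holds for randomized algorithms.*

Theorems 1–3 hold whether the order of the colors is free or prescribed. Our last result strengthens the hardness theorem of [16] in a different direction: the problem stays hard when there is no order to choose.

**Theorem 4.** *When $k$ is part of the input, Euclidean PCTSP in $\mathbb R^2$ with a prescribed order of the colors is NP-hard to approximate within some constant larger than $1$.*

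The metrics in Theorem 3 are not Euclidean. We do not settle whether constant $k$ allows a PTAS in $\mathbb R^d$ for $d\ge3$.

**Organization.** Section 2 fixes notation and states the results we cite. Section 3 proves Theorems 1 and 2. Sections 4 and 5 prove Theorems 3 and 4, and neither depends on Section 3.

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. An instance consists of $n$ points in a metric space, partitioned into classes $V_1,\dots,V_k$ of equal size. As in [16], points may coincide. Once an order is fixed, we rename the classes so that it is $1,\dots,k$, with indices modulo $k$. A *tour* is then a directed Hamiltonian cycle whose edges go from $V_i$ to $V_{i+1}$. Its edges leaving $V_i$ form a perfect matching, called *layer $i$*.

A *plan* is a directed multigraph in which every vertex has a location and a layer, subject to three conditions.

- Each point $p\in V_i$ has exactly one *service arc*. It has length zero and goes from a vertex at $p$ in layer $i-1$ to a vertex at $p$ in layer $i$.
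- Every other arc stays in one layer, and its length is the distance between its ends.
- In-degrees equal out-degrees, and the graph is connected apart from isolated vertices.

An Euler tour of a plan meets the service arcs in the required color order. Hence every plan can be shortcut to a tour that is no longer.

A *flow* $y$ on an undirected graph is an antisymmetric function on oriented edges. Its cost is $\|y\|=\sum_e \mathrm{length}(e)\,|y(e)|$. It is a *circulation* if it is conserved at every vertex. An integer flow decomposes into cycles and simple paths from sources to sinks, which together use each edge $e$ exactly $|y(e)|$ times.

A metric has *doubling dimension* at most $D$ if every ball is covered by $2^D$ balls of half the radius. ETH [13] implies that 3-SAT on $s$ variables cannot be decided in time $2^{o(s)}$. We use four known results.

**Representative partitions** [7, Theorem 3.7 of the arXiv version]. Given a family $\mathcal A$ of weighted partitions of a set $U$, one can find in time $|\mathcal A|2^{O(|U|)}$ a subfamily of size at most $2^{|U|}$ that *represents* $\mathcal A$. This means that for every partition $Q$ of $U$, the least weight of a member that together with $Q$ connects $U$ is unchanged.

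**Split trees** [17; see 11, Lemma 2.3]. For a finite metric of doubling dimension $D$ with distances in $[3,2^h]$, one can efficiently sample nested partitions at levels $0,\dots,h$, from singletons to the whole space. A level-$j$ part has diameter at most $2^{j+1}$ and $2^{O(D)}$ children. Two points at distance $x$ lie in different level-$j$ parts with probability at most $2^{O(D)}x/2^j$.

**Gap 3-SAT** [12]. There are a constant $\kappa>0$ and a polynomial reduction from 3-SAT to formulas $\Phi$ in which every clause has three distinct variables and every variable occurs five times. Satisfiable inputs give satisfiable $\Phi$. For the other inputs, every assignment falsifies at least a $\kappa$ fraction of the clauses of $\Phi$.

**Burkholder's inequality** [8]. For a real martingale $M_0,\dots,M_J$ and $\theta>0$,
$$\Pr\Big[\sum_j (M_j-M_{j-1})^2>\theta^2\Big]\le \frac{3}{\theta}\max_j\mathbb E|M_j|.$$

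## 3 Approximation schemes for a constant number of colors

There are at most $k!\le n^k$ orders, and we can try them all. So we fix the order. We first give a dynamic program over an abstract hierarchy and then choose the hierarchy in each setting.

### 3.1 Computing the best plan in a hierarchy

A *hierarchy* is a rooted tree of *cells*. Each cell holds a nonempty set of input points, which its at most $c$ children partition. The points in a leaf coincide. We take the root to be the lowest cell that holds all the points.

Each non-root cell has at most $r$ locations called *portals*. The only portal of a leaf is its own location. For each portal and each layer, the cell has an *entry vertex* and an *exit vertex*. A *profile* gives each of these vertices a load in $\{0,\dots,n\}$. Every non-root cell comes with a list of at most $\Pi$ allowed profiles.

A plan is *admissible* if it has the following form for some choice of allowed profiles.

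- At an internal cell $C$, the *sources* are the entry vertices of $C$ and the exit vertices of its children. The *sinks* are the exit vertices of $C$ and the entry vertices of its children. The arcs of $C$ join sources to sinks in the same layer. Each source or sink lies on as many arcs of $C$ as its load.
- A leaf has one more vertex in each layer, and these vertices carry its service arcs. Each receives arcs from the entry vertex of its layer and sends arcs to the exit vertex, as many as the loads specify.

**Lemma 5.** *A shortest admissible plan can be found in time $\Pi^{c+1}2^{O(ckr)}n^{O(1)}$ per cell.*

*Proof.* Degree balance is automatic at entry and exit vertices. Inside a leaf it is a condition on the profile, which we check directly.

A *partial plan* for a non-root cell $C$ consists of the arcs of $C$ and its descendants. Each of its components must contain a vertex of $C$ with positive load, so it induces a partition of these vertices. For each profile we store a representative family of partial plans, weighted by length. The rest of a plan also induces a partition of these vertices. Hence passing to a representative family preserves an optimal plan.

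To process an internal cell $C$, fix profiles for $C$ and its children. Let $U$ be the set of their vertices of positive load, so $|U|=O(ckr)$. Start with all $2^{O(|U|)}$ combinations of stored partial plans of the children. Add up to $|U|-1$ arcs of $C$, one at a time, in all possible ways. After each addition, group the results by the degree vector of the added arcs, and reduce each group to a representative family on $U$. There are at most $8^{|U|}$ such degree vectors.

Complete every result, from every stage, by a minimum-cost transportation that meets the remaining loads, if one exists. Keep the outcomes that are partial plans and reduce them. At the root, keep the shortest connected outcome. The separation into a degree vector and a transportation follows Berger et al. [6].

For correctness, take an optimal plan that uses stored partial plans at the children. Choose a spanning forest of the arcs of $C$. The other arcs of $C$ are not needed for connectivity, so set them aside. Add the forest arcs one at a time. After each addition, replace the part built so far by a representative with the same degree vector that is no longer and keeps the whole graph connected. Finally, replace the arcs set aside by the minimum-cost transportation. The resulting plan is optimal, and the algorithm generates its part at and below $C$. ∎

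We turn a tour into a plan as follows. For every tour edge $e=(p,p')$ and every cell $C$ holding exactly one end of $e$, choose a portal $\pi_C(e)$. Route $e$ upward through the chosen exit vertices of the cells holding only $p$. Then route it downward through the chosen entry vertices of the cells holding only $p'$. The plan is admissible if the resulting profiles are allowed.

### 3.2 Solving PCTSP in the plane

*Proof of Theorem 1.* If $\varepsilon<1/n$, use brute force. Otherwise let $\Delta>0$ be the diameter of the input, so $\Delta\le\mathsf{opt}$. Snapping the points to a grid of spacing $\varepsilon\Delta/n$ changes the length of every tour by $O(\varepsilon)\mathsf{opt}$. After scaling, the points are centers of unit squares in $[0,L]^2$, where $L=O(n^2)$ is a power of two. It suffices to compute distances to $O(\log n)$ bits.

Choose $a,b\in\{0,\dots,L-1\}$ uniformly. The cells are the nonempty squares of the quadtree of $[-a,2L-a]\times[-b,2L-b]$, down to side $1$. The ends of an edge $e$ lie in different cells of side $s$ with probability at most $\sqrt2|e|/s$.

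Let $r=\lceil\varepsilon^{-1}\log_2L\rceil$. View the boundary of an internal cell $C$ of side $s$ as the interval $[0,4s)$, and put portals at the multiples of $4s/r$.

Take an optimal tour, a layer, and a direction (entering or leaving $C$). Suppose $F\ge1$ edges are of this kind, and let $x_C(e)$ be the point where $e$ meets the boundary. Sort these points and cut them into consecutive groups of size $g=\lceil F/r\rceil$, the last possibly smaller. Assign each group to the last portal that is not after its first point. The groups span non-overlapping intervals, so
$$\sum_e|x_C(e)-\pi_C(e)|\le F\cdot\frac{4s}{r}+(g-1)\,4s\le\frac{8Fs}{r}.\tag{1}$$

The loads are determined by $F$ and a nondecreasing sequence of at most $r$ portals. There are at most $4^r$ such sequences. We allow all profiles that arise in this way, and all profiles at the leaves. Thus
$$\Pi\le\big((n+1)4^r\big)^{2k}=n^{O(k/\varepsilon)}.$$

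For a fixed edge $e$, the points $x_C(e)$ occur along $e$ in the order in which its route uses the cells. Routing therefore adds at most $2\sum_C|x_C(e)-\pi_C(e)|$, where the sum is over internal cells. By (1), each side length contributes $O(\mathsf{opt}/r)$ in expectation. The total is $O(\varepsilon)\mathsf{opt}$. We apply Lemma 5 to all $L^2$ shifts, shortcut the best plan, and rescale $\varepsilon$. ∎

### 3.3 Solving PCTSP in doubling metrics

*Proof of Theorem 2.* Snap the points to an $(\varepsilon\Delta/n)$-net, rescale, and sample a split tree with $h=O(\log(n/\varepsilon))$ levels. The portals of a level-$j$ cell form a $\delta2^j$-net of it, where $\delta=\varepsilon/(2^{O(D)}h)$. For fixed $D$ and $\varepsilon$ and large $n$, there are $r=(\log n)^{O(D)}$ of them. Allow all $(n+1)^{2kr}$ profiles.

Let $\pi_C(e)$ be the portal nearest to the end of $e$ in $C$. Each level $j$ that separates the ends of $e$ adds at most $4\delta2^j$ to its route. The expected total increase is at most $2^{O(D)}h\delta\cdot\mathsf{opt}\le\varepsilon\,\mathsf{opt}$. Lemma 5 and Markov's inequality give a $(1+O(\varepsilon))$-approximation with probability at least $2/3$. ∎

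## 4 Hardness for three colors in doubling metrics

We prove Theorem 3 by a reduction of subexponential size, as in other quasi-polynomial lower bounds such as [1].

Layers $1$ and $2$ of a tour act as two circulations. Small gadgets check that these circulations encode a satisfying assignment. In a doubling metric the gadgets cannot all be close together, so flow must travel between them along long tracks. For one copy of the formula, this travel costs far more than cheating would.

We therefore place copies of the formula at $J$ different scales, all on the same tracks. Flows from different scales cancel like the steps of a random walk, so their cost grows only as $\sqrt J$. The penalties for cheating do not cancel, and they grow as $J$.

Throughout, $\Phi$ is a gap 3-SAT formula with $m$ clauses, $m$ is large, and $\eta=10^{-6}$.

### 4.1 Encoding the formula

We first turn $\Phi$ into a directed network of *nodes* and *links*.

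- Each variable has two terminal nodes. For each of its two literals, a directed path called a *route* leads from the first terminal to the second. The route has one link per occurrence of the literal, and one extra link. One *return link* leads from the second terminal to the first. These nodes and links have *type 1*.
- Each clause has two terminal nodes. Three parallel links, one per literal, lead from the first to the second. Two return links lead back. These nodes and links have *type 2*.

Each occurrence of a literal gives a *pair* of links, one of each type. A *gate* is a pair or an unpaired link. There are at most $7m$ nodes and at most $7m$ gates. A gate has at most four nodes, and a node lies in at most five gates. So we can greedily assign each gate a *slot* $h\in[17]$ such that gates in the same slot share no node.

For a real function $u$ on the links, call a node *good* if its inflow and outflow differ by at most $8\eta$. Call a gate *good* if $u\le1+\eta$ on its links and, in the case of a pair, $u\ge3/4$ on at least one of them.

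**Lemma 6.** *If $\Phi$ is satisfiable, some $0/1$ circulation equals $1$ on at least one link of every pair. Conversely, if for some $u$ fewer than $\kappa m/5$ nodes and gates fail to be good, then $\Phi$ is satisfiable.*

*Proof.* Given a satisfying assignment, put $1$ on all return links and on the routes of true literals. In each clause choose a true literal, and put $1$ on the other two parallel links.

For the converse, consider a variable whose nodes and gates are all good. The first links of its routes carry at most $1+9\eta$ in total, and $u$ varies by at most $40\eta$ along a route. So at most one route has a link with $u\ge3/4$. If there is one, make its literal true. Set the remaining variables arbitrarily.

Now consider a clause for which its own nodes and gates, and those of its variables, are all good. Its parallel links carry at most $2+10\eta$, so one carries less than $3/4$. The link paired with that one carries at least $3/4$, so the clause is satisfied. Each node or gate affects at most five clauses. Hence fewer than $\kappa m$ clauses are false, and the gap implies that $\Phi$ is satisfiable. ∎

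### 4.2 Wire and crossing gadgets

A gadget of *size* $F\ge1000$ realizes one gate. It is a graph with unit-length edges. Each edge also has a direction and a type, and is then called an *arc*. The vertices are called *sites*, and each has a *multiplicity*. Every link of the gate has two special sites, its *in-port* and its *out-port*. A *lead* is a path of $F$ edges.

The **wire gadget** realizes an unpaired link of type $i$. It is a single lead of type-$i$ arcs from the in-port to the out-port. All sites have multiplicity $F$.

The **crossing gadget** realizes a pair. Take the grid $\{0,\dots,F+1\}^2$ without its four corners. We call $[F]^2$ the *core* and the four sides the *buses*. Attach a lead to one end of each bus. The free ends of the leads are the ports.

- Horizontal edges in rows $1,\dots,F$ are type-1 arcs pointing right. The left lead and bus consist of type-1 arcs pointing away from the left port, which is the in-port. The right bus and lead consist of type-1 arcs pointing toward the right port, which is the out-port.
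- Columns $1,\dots,F$ and the bottom and top buses and leads consist of type-2 arcs in the same way, from bottom to top.

Core sites have multiplicity $1$, and all other sites have multiplicity $F$.

In either gadget the total multiplicity is at most $9F^2$, the ports are at least $F$ apart, and every site is within $3F$ of a port. The *full flow* of a link sends $F$ units from its in-port to its out-port along arcs of its type. In a crossing gadget it sends one unit along each row or along each column.

A *state* of a gadget consists of integer flows $f_i,y_i$ for $i=1,2$ with two properties.

- The flow $f_i$ is supported on type-$i$ arcs. On each arc it lies between $0$ and the smaller multiplicity of the two ends.
- The flow $z_i=f_i+y_i$ is conserved at all sites other than ports.

A core site is *idle* if $f_1$ and $f_2$ vanish on its incident edges. The *defect* of the state is $\|y_1\|+\|y_2\|$ plus the number of idle sites. For a link $a$ of type $i$, let $u_aF$ be the amount of $z_i$ entering the gadget at the in-port of $a$.

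The next lemma says that the two flows cannot each cover half of a core. It is a discrete analogue of the rigidity of incompatible gradients [4].

**Lemma 7.** *Suppose the defect is at most $\eta F^2$. Then every link $a$, of type $i$ say, has $u_a\le1+\eta$, and the amount of $z_i$ leaving at its out-port is within $\eta F$ of $u_aF$. In a crossing gadget, some link has $u_a\ge3/4$.*

*Proof.* The flow $z_i$ is constant along the $F$ edges of a lead. Hence it is at most $F+\eta F$ on a lead of type $i$. Its absolute values on the leads of the other type sum to at most $\eta F$. This proves the first statement.

Suppose both links of a crossing gadget have $u_a<3/4$. Let $g_i$ be the full flow of type $i$ minus $z_i$. Then $|g_1|\le1+|y_1|$ on row arcs and $|g_1|=|y_1|$ on type-2 arcs. The symmetric bounds hold for $g_2$.

*Many paths cross the core.* Decompose $g_1$ into paths and cycles. At least $(1/4-\eta)F$ paths go from the left port to the right port. From each, take a minimal subpath from the left bus to the right bus.

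The vertical edges of these subpaths have type 2, so at most $20\eta F$ subpaths have more than $F/20$ vertical edges. Any other subpath that touches the top bus stays in that bus and the top $\lfloor F/20\rfloor$ rows. It uses at least $F+1$ horizontal edges there, and $|g_1|$ sums to at most $(F+1)F/20+\eta F^2$ on those edges. So there are at most $F/20+\eta F$ such subpaths. The same holds for the bottom bus.

At least $(0.15-23\eta)F\ge F/8$ subpaths remain. They give paths inside the core from column $1$ to column $F$, which we call *1-paths*. Symmetrically, $g_2$ gives at least $F/8$ *2-paths* from row $1$ to row $F$. By planarity, every 1-path shares a site with every 2-path.

*Paths meet only near defects.* For a core site $v$, let
$$\omega(v)=\mathbf 1[v\text{ is idle}]+\sum_{e\ni v}\big(|y_1(e)|+|y_2(e)|\big).$$
The total of $\omega$ is at most $2\eta F^2$. Every shared site $v$ has $\omega(v)\ge1$. Indeed, suppose $y_1$ and $y_2$ vanish around $v$. The 1-path then uses a row arc at $v$ with $f_1=0$, and conservation gives $f_1=0$ on the other row arc. The same holds for $f_2$, so $v$ is idle.

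*Counting the meetings.* Let $Q(v,r)$ be the set of core sites within $\ell_\infty$-distance $r$ of $v$. For each shared site $v$, let $r_v\ge1$ be the largest integer with $\omega(Q(v,r_v))\ge r_v^2$. Note that $r_v\le\sqrt{2\eta}\,F$. Greedily select disjoint squares $Q(v,r_v)$ in order of decreasing radius. The selected radii satisfy $\sum r_v^2\le2\eta F^2$, and the corresponding squares $Q(v,2r_v)$ cover all shared sites.

No $i$-path fits inside $Q(v,3r_v)$. So an $i$-path that meets $Q(v,2r_v)$ has at least $r_v$ edges inside $Q(v,3r_v)$. By the maximality of $r_v$, the sum of $|g_i|$ on the edges inside that square is at most
$$(6r_v+1)^2+(3r_v)^2\le58r_v^2.$$
Hence at most $58r_v$ paths of each type meet $Q(v,2r_v)$. The number of pairs of paths that meet is therefore at most $58^2\cdot2\eta F^2<F^2/64$, a contradiction. ∎

### 4.3 Full construction

Fix an integer $q\ge2$. Let $R$ be the least multiple of $6$ with $R^q\ge28m$, and set
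$$N=R^q,\qquad \ell=R^2,\qquad J=\ell^2.$$
For large $m$ we have $N\le30m$. Add isolated nodes so that the node set is $[N]$. Constants hidden in $O(\cdot)$ below are absolute.

**Moving the nodes.** The grid $[R]^q$ splits into $N/4\ge7m$ squares of shape $2\times2$. For each slot $h$, choose a bijection $a_h:[N]\to[R]^q$ that puts the nodes of each gate of that slot in one square.

Let $\tau_h=\ell/2+2Rh$. These $17$ values lie strictly inside the middle third of $[0,\ell]$. For $\tau\in\mathbb R/\ell\mathbb Z$ and a node $\nu$, define
$$\lambda_h(\tau)=\min\Big(1,\ \frac1R\min_{h'\ne h}\operatorname{dist}(\tau,\tau_{h'})\Big),\qquad \gamma(\nu,\tau)=\big(\lambda_h(\tau)\,a_h(\nu)\big)_{h\in[17]}\in[0,R]^{17q}.$$
In the $\ell_\infty$ norm, $\gamma$ is $1$-Lipschitz in $\tau$. Distinct nodes are always at distance at least $1$, because $\lambda_h(\tau)=1$ when $\tau_h$ is nearest to $\tau$. At $\tau_h$ all other $\lambda_{h'}$ vanish, so the nodes of a gate in slot $h$ are at distance exactly $1$.

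**Tracks.** We build a weighted graph $G$ on the product of an interval and a finite Cantor set, in the spirit of Laakso's spaces [14]. A *track vertex* is a pair $(t,w)$, with a *time* $t\in\{0,\dots,\ell N^J\}$ and a word $w=(w_0,\dots,w_J)\in[N]^{J+1}$. The word names its *track*. Give the vertex the coordinates
$$\Psi(t,w)=(t,X_0,\dots,X_J),\qquad X_j=N^j\gamma(w_j,t/N^j).$$

A *track edge* joins $(t,w)$ to $(t+1,w)$. A *rung* joins any two track vertices with the same time. Each of these edges has length equal to the $\ell_\infty$-distance between the coordinates of its ends. Thus track edges have length $1$, and a rung whose words differ in digit $j$ has length at least $N^j$.

The number of track edges is $T=\ell N^{2J+1}$. We measure costs against
$$W=JN^{2J+1}=\ell T.$$

**Blocks and gadgets.** For $0\le j\le J$, a *level-$j$ block* consists of the track edges in a time interval $[b\ell N^j,(b+1)\ell N^j]$, with $b$ an integer, and with given digits $w_{j+1},\dots,w_J$. There are $N^{2(J-j)}$ such blocks.

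For $j\ge1$, the digit $w_j$ splits a block into $N$ *channels*, one for each node. A channel has $N^j$ tracks and consists of $N$ consecutive blocks of level $j-1$.

In every block of level $j\ge1$, add one gadget of size $F=N^j$ for each gate. Let $h$ be the slot of the gate. For each of its links $\nu\to\nu'$, identify the in-port with a vertex of channel $\nu$ and the out-port with a vertex of channel $\nu'$. In both cases use the vertex with time $(b\ell+\tau_h)N^j$ and $w_0=\dots=w_{j-1}=1$. This completes $G$. Let $d$ be its shortest-path metric, ignoring directions.

Since $\ell$ divides $N$, the time of a level-$j$ port is an endpoint of a block interval at every lower level. It follows that ports of distinct gadgets of sizes $F\le F'$ have coordinates at least $F$ apart. For different levels, their times differ by at least $\ell F/3$. For the same level $j$, either their times differ by at least $F$ or their words differ in a digit of index at least $j$.

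**The colored points.** For each site $v$ and each color $i\in[3]$, create a location $v_i$. It holds as many points of color $i$ as the multiplicity of $v$. A block has at most $N/4$ gadgets, so the number of points is $n\le7W$.

Call the pairs $\{v_i,v_{i+1}\}$ *tight*. Also call $\{v_i,v'_{i+1}\}$ tight for each arc $v\to v'$ of type $i$. For distinct locations, define
$$\rho(v_i,v'_{i'})=\begin{cases}1&\text{if the pair is tight,}\\ \max(2,d(v,v'))&\text{otherwise.}\end{cases}$$
This is a metric, because any route of two or more steps has length at least $\max(2,d(v,v'))$. The PCTSP instance consists of the $n$ points under $\rho$.

**Lemma 8.** *The instance has doubling dimension $O(q)$.*

*Proof.* First consider the track vertices under the $\ell_\infty$-distance of $\Psi$, and a ball of radius $r$. If $N^j>2r$, then $w_j$ is constant in the ball, so $X_j$ varies no more than $t$ does. If $RN^j\le r/2$, then $X_j$ varies by at most $r/2$. Since $N\ge4R$, at most one level is left. Cutting the range of $t$ and of each coordinate of that level into four parts gives $4^{17q+1}$ sets of diameter at most $r/2$.

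On track vertices, $d$ is at least this distance. Indeed, the ports of a gadget of size $F$ have coordinates exactly $F$ apart, so gadgets give no shortcuts. Also, $d$ is at most three times this distance, by following a track and then one rung.

Now take a $d$-ball $B$ of radius $r$ in $G$. Cover the track vertices within $2r$ of its center by $2^{O(q)}$ sets of diameter less than $r/24$. Their $(r/8)$-neighborhoods cover the sites of $B$ in gadgets of size at most $r/24$.

A larger gadget that meets $B$ contains the center or has a port in $B$. Each covering set contains ports of at most one such gadget, so there are $2^{O(q)}$ of them. Within one gadget, $B$ is a union of at most five balls of radius at most $r$ in the gadget's own metric. A gadget is a path, or a square grid with its corners removed and four paths attached. So $O(1)$ sets of diameter $r/2$ cover these balls. Thus $d$ has doubling dimension $O(q)$.

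Finally, cover the sites of a $\rho$-ball of radius $r$ by $2^{O(q)}$ sets of $d$-diameter at most $r/8$. If $r\ge4$, the locations of each set have $\rho$-diameter at most $r/2$. If $r<4$, each set is one site, with three locations. ∎

### 4.4 Analyzing the reduction

**Lemma 9.** *If $\Phi$ is satisfiable, there is a tour of length at most $n+O(W/\sqrt R)$.*

*Proof.* Take the circulation $u$ from Lemma 6. Let $f_i$ be the sum, over all gadgets, of the full flows of the type-$i$ links with $u_a=1$. No core site is idle. We construct a cheap flow $y_i$ such that $f_i+y_i$ is a circulation in $G$.

For $\tau\in[0,\ell)$, let $\varphi_i(\nu,\tau)$ be the net inflow of $u$ to node $\nu$ on those type-$i$ links whose slots $h$ satisfy $\tau_h\le\tau$. Then $|\varphi_i|\le5$ and $\sum_\nu\varphi_i(\nu,\tau)=0$. Since $u$ is a circulation, $\varphi_i$ vanishes outside $[\tau_1,\tau_{17})$, which is a $32/R$ fraction of $[0,\ell)$.

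On the track edge from $(t,w)$ to $(t+1,w)$, set
$$y_i=\sum_{j=1}^J\varphi_i\big(w_j,\ (t/N^j)\bmod\ell\big).$$
For fixed $t$ and uniformly random $w$, the summands are independent and have mean zero. So on a uniformly random track edge,
$$\mathbb E\,y_i^2\le25\cdot\frac{32J}{R}.$$
The cost on track edges is therefore at most $T\sqrt{800J/R}=O(W/\sqrt R)$.

Consider the out-port of a link with $u_a=1$ in a gadget of size $F$. There $F$ units leave the gadget, while the track flow increases by one on each of the $F$ tracks of the channel. Send one unit by a rung from the port to each of the other tracks. Do the reverse at the in-port. These rungs have length at most $RF/N$, so their total cost is $O(WR/N)=O(W/R)$. Now $f_i+y_i$ is a circulation.

Decompose $y_i$ into paths from out-ports to in-ports, and discard the cycles. For each such path from $v$ to $v'$, and for each unit of $f_i$ on an arc $v\to v'$, match a point at $v_i$ to a point at $v'_{i+1}$. This respects the multiplicities and leaves equally many points unmatched at $v_i$ and $v_{i+1}$. Match those to each other. In layer $3$, match $v_3$ to $v_1$ at every site. The three matchings form a set of cycles of total length at most $n+\|y_1\|+\|y_2\|$.

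Every cycle has a point outside the cores, because arcs inside a core go only right or up and no core site is idle. Consider the track edges, a star of rungs at time $0$, and all leads and buses. They form a connected graph of length $O(T)$. Hence the $O(T)$ locations outside the cores have a spanning tree of $\rho$-length $O(T)$. View the cycles as a layered graph, and add both orientations of this tree in all three layers. This gives a plan at an extra cost of $O(T)=O(W/R^2)$. ∎

**Lemma 10.** *There is an absolute constant $\varepsilon>0$ such that a tour of length at most $n+\varepsilon W$ exists only if $\Phi$ is satisfiable.*

*Proof.* Orient such a tour in the order $1,2,3$. Every edge has length at least $1$. A non-tight edge between sites $v$ and $v'$ exceeds length $1$ by at least $\max(1,d(v,v')/2)$. So there are at most $\varepsilon W$ non-tight edges, and their total $d$-length is at most $2\varepsilon W$.

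For $i=1,2$, let $f_i$ count the tight edges of layer $i$ on each arc. Let $y_i$ route the non-tight edges of layer $i$ along shortest paths of $G$. Then $z_i=f_i+y_i$ is a circulation, and
$$\|y_1\|+\|y_2\|\le2\varepsilon W.$$
This gives every gadget a state. The tour must leave an idle site by a non-tight edge, so the defects sum to at most $4\varepsilon W$.

Choose $j\in[J]$ uniformly, and then a uniformly random level-$j$ block. Put $F=N^j$. A given block is chosen with probability $NF^2/W$. We bound three kinds of failure in the chosen block.

*Defective gadgets.* Call a gadget *defective* if its defect exceeds $\eta F^2$. The expected number of defective gadgets is at most $4\varepsilon N/\eta$.

*Leaky channels.* The *interior* of a channel consists of its vertices with times strictly inside the block's interval. The *leak* of the channel is the sum of $|y_1|+|y_2|$ over the rungs with exactly one end in its interior.

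A rung of length $x$ counts for at most two channels per level, and only at levels with $N^j\le x$. These powers of $N$ sum to at most $2x$. Hence the sum of $F\cdot\text{leak}$ over all channels of all levels is at most $8\varepsilon W$. Call a channel *leaky* if its leak exceeds $\eta F$. The expected number of leaky channels is at most $8\varepsilon N/\eta$.

*Unsteady channels.* Fix $i$, and orient the track edges forward in time. For a uniformly random track edge, let $M_j$ be the mean of $y_i$ over its level-$j$ block. The blocks are nested, so $M_J,\dots,M_0$ is a martingale. Moreover,
$$\mathbb E|M_j|\le\|y_i\|/T\le2\varepsilon\ell.$$
Apply Burkholder's inequality with $\theta=\sqrt\varepsilon\,\ell$, so that $\theta^2=\varepsilon J$. Except with probability $6\sqrt\varepsilon$, at most $\varepsilon J/\eta^2$ increments exceed $\eta$ in absolute value. For a random level $j$, this gives
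$$\Pr\big[|M_{j-1}-M_j|>\eta\big]\le6\sqrt\varepsilon+\varepsilon/\eta^2.\tag{2}$$

Consider the channel of a type-$i$ node. Call one of its level-$(j-1)$ blocks *typical* if the mean of $y_i$ on it is within $\eta$ of the mean on the level-$j$ block. Call the channel *steady* if its first third and its last third each contain a typical block. In an unsteady channel, at least a third of the edges satisfy the event in (2). Summing over both types, the expected number of unsteady channels is at most $6N(6\sqrt\varepsilon+\varepsilon/\eta^2)$.

*Decoding one block.* By these bounds, some block has only $O(\sqrt\varepsilon N)$ failures in total. Its gadgets define values $u_a$ on the links. By Lemma 7, every gate whose gadget is not defective is good.

Let $\nu$ be a type-$i$ node whose channel is steady and not leaky, and none of whose gadgets is defective. Choose a typical block in the first third and one in the last third. Let $t^-$ and $t^+$ be starting times of edges in these two blocks. Let $S$ consist of the channel's vertices with $t^-<t\le t^+$, together with the lower-level gadgets attached to them.

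Each such gadget has all its ports in $S$, since they share their time and their digits of index at least $j$. No port of a higher level lies in $S$. So the edges leaving $S$ are the $F$ track edges at each end, some rungs, and the leads of this block's gadgets at $\nu$.

Apply conservation of $z_i$ to $S$, and average over $t^-$ and $t^+$. The track edges contribute at most $2\eta F$ in absolute value, and the rungs at most $\eta F$. Hence the net flow through the leads is at most $3\eta F$ in absolute value. There are at most five leads, and by Lemma 7 each carries its $u_aF$ up to an error of $\eta F$. So $\nu$ is good.

Thus only $O(\sqrt\varepsilon N)=O(\sqrt\varepsilon\,m)$ nodes and gates are not good. For a small absolute constant $\varepsilon$, this is less than $\kappa m/5$. Lemma 6 now shows that $\Phi$ is satisfiable. ∎

*Proof of Theorem 3.* Let $\varepsilon_0=\varepsilon/8$. Since $n\le7W$, for large $m$ we have
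$$(1+\varepsilon_0)\big(n+O(W/\sqrt R)\big)<n+\varepsilon W.$$
By Lemmas 9 and 10, a $(1+\varepsilon_0)$-approximation decides whether $\Phi$ is satisfiable.

For $k>3$, add $k-3$ coincident copies of the third class. The optimum does not change. A three-color tour extends at no cost, and a tour in any order of the $k$ colors shortcuts to a three-color tour.

By Lemma 8, the doubling dimension is at most $Cq$ for an absolute constant $C$. Given a large $D$, take $q=\lfloor D/C\rfloor\ge D/(2C)$. The size of the instance and the time to build it are
$$N^{O(J)}=\exp\big(O(N^{4/q}\log N)\big)\le\exp(N^{5/q}).$$
An algorithm with running time $\exp((\log n)^{c_0D})$ therefore takes time at most $\exp(N^{10Cc_0})$ on this instance.

If we start from a 3-SAT instance on $s$ variables, then $N\le s^\beta$ for an absolute constant $\beta$. Choose $c_0<1/(10C\beta)$. Choose $D_0$ so large that $q>5\beta$ and $c_0D>1$ whenever $D\ge D_0$. The whole procedure then takes time $2^{o(s)}$, contradicting ETH. The reduction is deterministic, so the randomized statement follows in the same way. ∎

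## 5 Hardness for a prescribed order in $\mathbb R^2$

We now prove Theorem 4. The color classes are successive snapshots of a set of moving particles. A variable is encoded by a choice between two equally cheap matchings in one layer.

### 5.1 Construction

Start from a gap formula $\Phi$ with $m$ clauses. For each variable $x$, replace $\bar x$ by a new variable $x'$ and add the clause $\bar x\vee\bar x'$. The new formula has $M=8m/5$ clauses, each entirely *positive* or entirely *negative*. Its number of variables is even and at most $M$.

The new formula is satisfiable if $\Phi$ is. An assignment that falsifies $t$ new clauses falsifies at most $5t$ clauses of $\Phi$. So if $\Phi$ is unsatisfiable, every assignment falsifies at least $\kappa M/8$ new clauses.

Greedily give each clause $c\in[M]$ a label $b_c\in[13]$, so that clauses of the same sign that share a variable have different labels. Let $K=\lceil480/\kappa\rceil$ and $\Lambda=10KM^2$.

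A positive clause $c$ has $\Lambda$ *particles*. For $0\le a<\Lambda$, particle $a$ has two positions:
$$\text{aligned: }(b_c\Lambda+a,\ 4Kc),\qquad\text{resting: }\big(b_c\Lambda+a,\ 4Kc+(a\bmod K)\big).$$
For a negative clause, exchange the two coordinates. The aligned positions of a clause span its *base segment*. There are also two *couriers*, which occupy opposite corners of the square $[0,15\Lambda]^2$. The positions of a clause are at least $3K$ away from the corners and from the positions of other clauses.

Initially all particles rest. For each variable in turn, perform three steps.

1. The particles of the clauses containing the variable move to their aligned positions.
2. The couriers move to the other two corners.
3. The aligned particles return to rest.

At the end, the occupied positions are the initial ones. Let $V_i$ be the set of positions before the $i$-th step, and prescribe the order $V_1,V_2,\dots$. Let $B=O(K\Lambda M)$ be the total distance moved.

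### 5.2 Analyzing the reduction

*Proof of Theorem 4.* Suppose the formula is satisfiable. Assign each clause to a variable that satisfies it. Move the couriers horizontally for true variables and vertically for false ones. In a variable's second step, let the courier on the bottom or left side detour through the aligned particles of the assigned clauses. That is, match its starting corner to the first particle, each particle to the next, and the last particle to its destination.

The labels ensure that each clause adds only $O(KM)$ to the length. These detours splice the cycle of every particle into that of a courier. At most two cycles remain, and joining them costs $O(\Lambda)$. So there is a tour of length $B+O(\Lambda)$.

Conversely, take a tour of length $B+X$. We give every edge a nonnegative *excess*, so that the excesses sum to $X$.

*Steps 1 and 3.* Let $\psi$ be the distance to the union of the base segments, capped at $K$. This function is $1$-Lipschitz, and a particle moves by exactly the change in its value of $\psi$. The excess of an edge $e=(p,p')$ is $|e|-\psi(p)+\psi(p')$ in step 1 and $|e|+\psi(p)-\psi(p')$ in step 3.

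An edge from a particle to anything other than its own next position has excess at least
$$\sqrt{K^2+1}-K\ge\frac1{3K}.$$
Indeed, if the edge leaves the clause, it has length at least $3K$. Otherwise it moves at least $1$ along the base segment, and $\psi$ changes only by its displacement across the segment, which is at most $K$.

*Step 2.* The particles stand still, so the matching forms cycles on the particles and two paths between corners. Either both paths join corners horizontally, or both join them vertically. Set the variable to true in the first case and false in the second. If a path has overall unit direction $\mathbf u$, an edge $e$ on it has excess $|e|-\langle e,\mathbf u\rangle$. An edge on a cycle has excess $|e|$.

The tour is connected, so every particle is, in some layer, matched to something other than its own next position. Choose such an edge for each particle of each falsified clause. We claim that a chosen edge with excess below $1/(3K)$ lies on a courier path and has length at least $K$.

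The bounds above exclude steps 1 and 3, and an edge on a nontrivial cycle has length at least $1$. So the edge lies on a courier path. Suppose it is shorter than $K$. Then it stays within its clause. It is an integer vector, so its small excess forces it to be parallel to $\mathbf u$.

If the clause is positive, its particles have distinct $x$-coordinates, so $\mathbf u$ is horizontal. The variable is then true, and hence does not occur in this falsified clause. The clause is therefore at rest. But its resting particles of equal height are at least $K$ apart, a contradiction. Negative clauses are symmetric, which proves the claim.

The courier paths have total length at most $30\Lambda M+X$. If $\Phi$ is unsatisfiable, counting the chosen edges gives
$$\frac{\kappa M\Lambda}{8}\le3KX+\frac{30\Lambda M+X}{K},\qquad\text{so}\qquad X\ge\frac{\kappa M\Lambda}{64K}.$$
Since $K$ is a constant and $B=O(K\Lambda M)$, the two cases differ by a constant factor larger than $1$ for large $M$. ∎

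## 6 Conclusion

For a constant number of colors, PCTSP has a PTAS in the plane. Under ETH, three colors already force quasi-polynomial time in metrics of large constant doubling dimension. With unboundedly many colors, prescribing their order does not restore a PTAS in the plane unless P = NP.

The case of constantly many colors in $\mathbb R^d$, for $d\ge3$, is not settled here. Theorem 2 gives a quasi-polynomial scheme for it. Theorem 3 shows that, under ETH, a PTAS for every fixed $d$ would have to use more about Euclidean space than its doubling dimension.
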